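\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rej}{\mathrm{Rej}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title[Generalised quantifiers over tuples for Presburger arithmetic]{On
  Presburger arithmetic extended with generalised quantifiers over tuples:
  decidability implies quantifier elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  \noindent
  We study the extensions of Presburger arithmetic by arbitrary families
  of generalised (Lindstr\"om) quantifiers, where a quantifier may be
  applied to a definable set of tuples of any length. We show that every
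  such extension either defines only semilinear sets or defines
  multiplication. Hence it is decidable if and only if it has effective
  quantifier elimination. This equivalence respects complexity: from the
  running time of any decision procedure we derive a bound on the
  coefficients, constants, and moduli needed to eliminate quantifiers.
  In particular, the theory is elementary (primitive recursive) if and
  only if its quantifiers can be eliminated in elementary (primitive
  recursive) time.

  The proofs rest on a pumping property that characterises the semilinear
  subsets of $\bZ^k$ and bounds their descriptions. Writing integers in a
  mixed radix with variable bases, we turn every failure of this property
  into a piece of the multiplication table.

  We also show that the threshold- and modulo-counting quantifiers of
  Habermehl and Kuske express every counting quantifier over tuples that
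  keeps Presburger arithmetic decidable, and that a quantifier over
  tuples which keeps all word-automatic structures decidable preserves
  regularity.
\end{abstract}

\maketitle

\section{Introduction}

Presburger arithmetic, the first-order theory of the integers with
addition and order, is decidable because its quantifiers can be
eliminated once congruences are added to the language~\cite{Pre30}. The
elimination also explains its complexity. Bounds on the numbers that it
produces lead to decision procedures in triply exponential
time~\cite{Opp78} and in doubly exponential space~\cite{FerR79}, and to
the upper bound in Berman's exact classification~\cite{Ber80}.

The same method has been applied to a series of stronger quantifiers.
Apelt~\cite{Ape66} eliminated H\"artig's quantifier, which says that two
formulas in one variable have equally many witnesses. Further procedures
for this logic are due to Schweikardt~\cite{Sch05} and to Chistikov,
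Haase, and Mansutti~\cite{ChiHM21,ChiHM22}. Schmerl and
Simpson~\cite{SchS82} eliminated the Ramsey quantifier, and
Bergstr\"a\ss er et al.~\cite{BerGLZ24} treated its version for tuples.
Habermehl and Kuske~\cite{HabK23} eliminated threshold- and
modulo-counting quantifiers over tuples. They bounded the coefficients,
constants, and moduli that arise, and so obtained a decision procedure in
doubly exponential space. They also point out that tuples are dangerous,
since H\"artig's quantifier for pairs defines multiplication.

Each of these quantifiers thus lies at one of two extremes: it defines no
new set at all, or it defines every arithmetical set. For additional
\emph{predicates}, much lies in between. The powers of~$2$ form a set
that is not semilinear, and yet adding it keeps the theory
decidable~\cite{Bue60}. The same holds for the powers of~$3$. With both
predicates the theory is undecidable~\cite{HieS22}, but multiplication
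is still not definable~\cite{Sch22}. One may therefore hope for a
quantifier that increases the expressive power and preserves
decidability. Failing that, one may hope for a logic with an elementary
decision procedure although no elementary elimination exists.

In this paper we show that neither exists if quantifiers can be applied
to tuples. Let $\cQ$ be any family of generalised quantifiers in the
sense of Lindstr\"om~\cite{Lin66}. They may speak about finite or
infinite structures of any finite relational signature. Let $\FO[\cQ]$
be the logic in which they can be applied to structures whose universe is
a definable set of tuples, with parameters allowed. Over the integers
with addition and order, we prove the following.
\begin{itemize}
\item Either $\FO[\cQ]$ defines only semilinear sets, or it defines
  multiplication. In the second case, already the $\exists^*\forall^*$
  formulas without nested generalised quantifiers form an undecidable
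  fragment (Theorem~\ref{T-dichotomy}).
\item Suppose the $\FO[\cQ]$-theory is decidable in deterministic
  time~$T$, where $T(n)\ge n$ is monotone. Then every formula of size $n$
  with $k\ge1$ free variables has a quantifier-free equivalent whose
  coefficients, constants, and moduli have
  $O\bigl(k^2\cdot T(\mathrm{poly}(n))\bigr)$ bits
  (Theorem~\ref{T-bound}).
\item The theory is decidable, primitive recursive, or elementary if and
  only if it has a quantifier elimination procedure of the same kind
  (Corollary~\ref{C-equivalence}). Consequently, two decidable families
  can always be combined (Corollary~\ref{C-union}).
\end{itemize}
So the method of \cite{HabK23}, to eliminate quantifiers and bound the
numbers that appear, is available for every logic of this form that is
elementary at all. We proceed in three steps.
\begin{enumerate}
\item With a set $S\subseteq\bZ^k$ we associate an equivalence relation
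  $\sim_S$ on the positive integers. We show that $S$ is semilinear if
  and only if $\sim_S$ identifies two distinct numbers $w<z$. In that
  case, $S$ has a quantifier-free definition with numbers of absolute
  value at most $(2z)^{3k^2}$.
\item From a formula defining $S$, we compute in polynomial time a formula
  expressing $x\cdot y\sim_S z$. For this, we evaluate the given formula in
  a copy of the integers that consists of quadruples of digits. The result
  defines multiplication up to the first number at which $\sim_S$ differs
  from equality.
\item If that number were much larger than exponential in the running time
  of a decision procedure, then a short sentence could simulate the
  procedure on itself and contradict the answer.
\end{enumerate}
The last section has two complements. First, the logic of \cite{HabK23}
expresses every counting quantifier over tuples that preserves
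decidability (Theorem~\ref{T-counting}). Second, a quantifier over tuples
either preserves regularity in all word-automatic structures or makes the
theory of one fixed such structure undecidable
(Theorem~\ref{T-automatic}).

Several earlier results are close to ours. Muchnik~\cite{Muc03}
characterised the semilinear sets by local periodicity together with the
semilinearity of all sections. Michaux and Villemaire~\cite{MicV96}
reduced semilinearity to the case of dimension one. Our first step also
uses local periods and an induction on the dimension, but the criterion
itself is a single universal condition on two numbers. This is what makes
the second step polynomial. Computing with tuples of digits is familiar
from descriptive complexity~\cite{Imm99}. It matters that our bases are
parameters: Pakhomov and Zapryagaev~\cite{PakZ20} proved that every
parameter-free interpretation of Presburger arithmetic in itself is
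definably isomorphic to the trivial one. The third step combines the use
of bounded multiplication by Fischer and Rabin~\cite{FisR74} with Rosser's
form of the diagonal argument. Finally, dichotomies of a similar shape are
known for finite words. B\`es~\cite{Bes13} proved one for cardinality
relations in weak monadic second-order logic, and Zetzsche, Kuske, and
Lohrey~\cite{ZetKL17} proved one for Boolean closed full trios. The two
proofs in our last section adapt their ideas.

\section{Preliminaries}

We let $0\in\bN$ and write $\|\bar a\|$ for the maximum norm of
$\bar a\in\bZ^k$. The only element of $\bZ^0$ has norm~$0$.

\paragraph{The structure}
Let $\cZ$ be the structure of the integers with addition, order, all
constants, and the congruences $\equiv_m$ for $m\ge1$. We write atomic
formulas in the form
\[
  \lambda_1x_1+\dots+\lambda_kx_k<e
  \qquad\text{or}\qquad
  \lambda_1x_1+\dots+\lambda_kx_k\equiv_m e
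\]
with $\lambda_i,e\in\bZ$, and regard other linear equations and
inequalities as abbreviations. The \emph{height} of a quantifier-free
formula is the maximum of $1$ and all the numbers $|\lambda_i|$, $|e|$,
and $m$ in it. A set $S\subseteq\bZ^k$ is \emph{semilinear} if some
quantifier-free formula defines it. These are exactly the first-order
definable sets~\cite{Pre30}, and the name agrees with its usual
meaning~\cite{GinS66}.

\paragraph{Formulas}
A \emph{generalised quantifier} is a class $Q$ of finite (possibly empty)
or countably infinite structures over a finite relational signature that
is closed under isomorphism.

\begin{defi}
  Let $\cQ$ be a family of generalised quantifiers. The logic $\FO[\cQ]$
  has the formation rules of first-order logic and the following one. Let
  $Q\in\cQ$ have $s\ge0$ relation symbols, of arities $n_1,\dots,n_s$, and
  let $\ell\ge1$. Let $\bar y_0,\bar y_1,\dots,\bar y_s$ be tuples of
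  distinct variables of lengths $\ell,\ell n_1,\dots,\ell n_s$. If
  $\varphi_0,\dots,\varphi_s$ are formulas, then so is
  \begin{equation}\label{eq:Q}
    Q\,\bar y_0,\dots,\bar y_s\colon(\varphi_0,\dots,\varphi_s)\,.
  \end{equation}
  It binds $\bar y_i$ in $\varphi_i$. We call $\ell$ the \emph{width} of
  this occurrence of $Q$. The formula \eqref{eq:Q} is \emph{simple} if
  $\varphi_0,\dots,\varphi_s$ are quantifier-free.
\end{defi}

Fix values for the free variables of \eqref{eq:Q}. Let
$D\subseteq\bZ^\ell$ be the set of values of $\bar y_0$ that satisfy
$\varphi_0$, and let $R_i$ be the set of values of $\bar y_i$ in
$D^{n_i}$ that satisfy $\varphi_i$. Then \eqref{eq:Q} holds iff
$(D,R_1,\dots,R_s)\in Q$.

\begin{exa}
  With $s=0$, the sets with at least $c$ elements give the
  threshold-counting quantifier $\exists^{\ge c}\bar y$. The finite sets
  of size $q$ modulo $p$ give the modulo-counting quantifier
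  $\exists^{(q,p)}\bar y$. The structures with two unary relations of
  equal size give H\"artig's quantifier, and the graphs with an infinite
  clique give the Ramsey quantifier.

  More generally, consider any isomorphism-invariant logic that is closed
  under first-order operations and under substituting structures defined
  on tuples, with parameters, into its sentences. On countable structures
  it has the expressive power of $\FO[\cQ]$, where $\cQ$ consists of the
  classes of countable models of its sentences.
\end{exa}

\paragraph{Algorithms}
In algorithmic statements, every quantifier in $\cQ$ has a finite word as
its name, and we assume nothing about how names are assigned. Formulas are
then words over a finite alphabet, with integers written in binary, and
$|\varphi|$ is the length of~$\varphi$. The \emph{$\FO[\cQ]$-theory} is the
set of closed formulas that hold in~$\cZ$. It is \emph{decidable in
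time~$T$} if a deterministic Turing machine determines the truth value of
every closed formula $\sigma$ within $T(|\sigma|)$ steps. Time bounds are
always monotone and satisfy $T(n)\ge n$. A \emph{quantifier elimination
procedure} computes, from any formula, a quantifier-free formula that is
equivalent to it in $\cZ$.

\subsection{An excursion into bounded arithmetic}\label{SS-bounded}

A formula over $(\bN,0,1,+,\cdot,<)$ is \emph{bounded} if each of its
quantifiers is bounded by a term. Every relation on $\bN$ that a
multi-tape Turing machine decides in linear time on binary inputs is
definable by a bounded formula (\cite{Wra78}, see also
\cite[Chapter~V]{HajP93}).

Let $\mathcal D$ be a deterministic Turing machine. It follows that there
are bounded formulas $\Acc(e,u)$ and $\Rej(e,u)$ saying that $\mathcal D$
accepts, respectively rejects, the binary input $e$ within as many steps
as $u$ has bits. For a binary operation $\odot$ on $\bN$, let
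$\Acc^\odot$ and $\Rej^\odot$ result from them by replacing multiplication
with~$\odot$.

\begin{lem}\label{L-bounded}
  There is a constant $\kappa$, depending only on $\mathcal D$, with the
  following property. If $x\odot y=xy$ whenever $xy<(e+u+2)^\kappa$, then
  $\Acc^\odot(e,u)$ and $\Rej^\odot(e,u)$ have the same truth values as
  $\Acc(e,u)$ and $\Rej(e,u)$, respectively.
\end{lem}

\begin{proof}
  In the evaluation of a fixed bounded formula, the values of all variables
  and subterms are bounded by a polynomial in the arguments.
\end{proof}

\section{A pumping property characterises the semilinear sets}

This section is about arbitrary subsets of $\bZ^k$ and involves no
generalised quantifiers.

\begin{defi}
  Let $k\ge1$ and $S\subseteq\bZ^k$. For positive integers $w$ and $z$, we
  write $w\sim_S z$ if
  \begin{equation}\label{eq:pump}
    wn\bar a+\bar c\in S\iff zn\bar a+\bar c\in S
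  \end{equation}
  holds for all $\bar a,\bar c\in\bZ^k$ and all integers $n>\|\bar c\|$.
  The \emph{pumping number} $\pi(S)$ is the least $z$ such that
  $w\sim_S z$ for some $1\le w<z$. If there is no such $z$, then
  $\pi(S)=\infty$.
\end{defi}

Thus $\sim_S$ is an equivalence relation, and it is equality iff
$\pi(S)=\infty$.

\begin{lem}\label{L-easy}
  If $S\subseteq\bZ^k$ is semilinear, then $\pi(S)$ is finite.
\end{lem}

\begin{proof}
  Take a quantifier-free definition of $S$. Let $H$ be its height, $M\ge1$ a
  common multiple of its moduli, and $w=(k+1)HM$. We show that each atomic
  subformula has the same truth value at $un\bar a+\bar c$ for $u=w$ and
  for $u=2w$. For congruences this holds since $M$ divides $u$. For an
  inequality $\lambda(\bar x)<e$ we have
  \[
    \lambda(un\bar a+\bar c)-e=un\lambda(\bar a)+\bigl(\lambda(\bar c)-e\bigr)
    \quad\text{and}\quad
    |\lambda(\bar c)-e|<(k+1)Hn\le un\,.
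  \]
  So the sign of this number is that of $\lambda(\bar a)$ if
  $\lambda(\bar a)\ne0$, and that of $\lambda(\bar c)-e$ otherwise. Hence
  $w\sim_S 2w$.
\end{proof}

The converse needs more work.

\begin{lem}\label{L-hard}
  Let $S\subseteq\bZ^k$ and $1\le w<z$ with $w\sim_S z$. Then $S$ is defined
  by a quantifier-free formula of height at most $(2z)^{3k^2}$ and size
  $z^{O(k^3)}$.
\end{lem}

To see the idea, let $k=1$, $w=1$, and $z=2$. Two applications of
\eqref{eq:pump}, with different values of $n$, show that
\[
  n\,,\qquad 2n=2(n-1)+2\,,\qquad\text{and}\qquad (n-1)+2
\]
are all in $S$ or all outside $S$ if $n>3$. So $S$ is eventually periodic
with period $z-w=1$. In higher dimension, the same detour yields the period
$(z-w)\bar a$ inside a cone around the direction~$\bar a$. Within this
cone, $S$ is therefore described by sets of lower dimension. These sets
inherit the pumping property, and finitely many cones cover all but
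finitely many points.

We make this precise in three claims. Fix $k$, $w$, and $z$ as in the lemma,
and set
\[
  d=z-w\,,\qquad A=(2z)^{k-1}\,,\qquad h=zA\,,\qquad E=(2z)^{3k}\,.
\]
Since $z\ge2$, we have
\begin{equation}\label{eq:E}
  10z^2A^2\le E\qquad\text{and}\qquad kzA^2\le E\,.
\end{equation}
For $0\le j\le k$, call $X\subseteq\bZ^j$ \emph{stable} if
\[
  wn\bar a+\bar c\in X\iff zn\bar a+\bar c\in X
\]
for all $\bar a,\bar c\in\bZ^j$ and all $n>\max\{\|\bar c\|,h\}$. The set
$S$ is stable. In the claims, $X\subseteq\bZ^j$ is any stable set with
$1\le j\le k$.

\begin{clm}\label{Cl-period}
  Let $\bar a,\bar c\in\bZ^j$ with $\bar a\ne\bar0$, and let $t$ be an
  integer with
  \begin{equation}\label{eq:cone}
    t\ge z\bigl(\|\bar c\|+2z\|\bar a\|+h\bigr)\,.
  \end{equation}
  Then $t\bar a+\bar c\in X$ iff $(t+d)\bar a+\bar c\in X$.
\end{clm}

\begin{proof}
  Write $t=wn+r$ with $0\le r<w$. Then
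  $n\ge\|\bar c\|+2z\|\bar a\|+h$. Set $\bar c_1=\bar c+r\bar a$ and
  $\bar c_2=\bar c+(r+z)\bar a$. Since $r+z\le2z-2$ and $\|\bar a\|\ge1$,
  each of $\|\bar c_1\|$, $\|\bar c_2\|$, and $h$ is at most $n-2$. So
  stability applies to $n$ and $\bar c_1$ as well as to $n-1$ and
  $\bar c_2$. It gives
  \[
    wn\bar a+\bar c_1\in X
    \iff zn\bar a+\bar c_1=z(n-1)\bar a+\bar c_2\in X
    \iff w(n-1)\bar a+\bar c_2\in X\,.
  \]
  The first of these points is $t\bar a+\bar c$ and the last is
  $(t+d)\bar a+\bar c$.
\end{proof}

A \emph{ray} is a triple $\rho=(\bar a,i,r)$ with $\bar a\in\bZ^j$,
$1\le i\le j$,
\[
  1\le|a_i|=\|\bar a\|\le A\,,\qquad\text{and}\qquad 0\le r<d\,|a_i|\,.
\]
Note that $r<h$. The \emph{cone} $C_\rho$ consists of all points
$t\bar a+\bar c$ such that $d$ divides $t$, $c_i=r$, and \eqref{eq:cone}
holds. Write $\bar c^{\,-}$ for the tuple $\bar c$ without its $i$-th entry,
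and define $X_\rho\subseteq\bZ^{j-1}$ by
\[
  X_\rho=\bigl\{\bar c^{\,-}\bigm| c_i=r\text{ and }t\bar a+\bar c\in X
  \text{ for all sufficiently large multiples $t$ of $d$}\bigr\}\,.
\]
Whenever $d$ divides $t$, $c_i=r$, and \eqref{eq:cone} holds, repeated use
of Claim~\ref{Cl-period} gives
\begin{equation}\label{eq:limit}
  t\bar a+\bar c\in X\iff\bar c^{\,-}\in X_\rho\,.
\end{equation}

\begin{clm}\label{Cl-inherit}
  For every ray $\rho$, the set $X_\rho$ is stable.
\end{clm}

\begin{proof}
  Let $\rho=(\bar a,i,r)$. Any two elements of $\bZ^{j-1}$ can be written
  as $\bar b^{\,-}$ and $\bar c^{\,-}$ with $b_i=0$ and $c_i=r$. Let
  $n>\max\{\|\bar c^{\,-}\|,h\}$. Since $r<h$, we also have
  $n>\|\bar c\|$. For $u\in\{w,z\}$, the $i$-th entry of
  $un\bar b+\bar c$ is $r$. Let $t$ be a sufficiently large multiple of
  $d$. Applying \eqref{eq:limit} to $unt$ and $un\bar b+\bar c$, we get
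  \[
    un\bar b^{\,-}+\bar c^{\,-}\in X_\rho
    \iff un(t\bar a+\bar b)+\bar c\in X
  \]
  for both values of $u$. As $X$ is stable, the right-hand side has the
  same truth value for $u=w$ and for $u=z$.
\end{proof}

\begin{clm}\label{Cl-cover}
  Every $\bar m\in\bZ^j$ with $\|\bar m\|\ge E$ belongs to some cone
  $C_\rho$.
\end{clm}

\begin{proof}
  Let $M=\|\bar m\|=|m_i|$. We apply Dirichlet's theorem on simultaneous
  approximation to the $j-1$ numbers $m_l/M$ with $l\ne i$. It provides an
  integer $q$ with $1\le q\le(2z)^{j-1}\le A$ and a tuple
  $\bar a\in\bZ^j$ with $a_i=qm_i/M$ and
  \[
    \Bigl\|\frac qM\bar m-\bar a\Bigr\|\le\frac1{2z}\,.
  \]
  As the entries of $\bar a$ are integers, $\|\bar a\|=|a_i|=q$. Let
  $0\le r<dq$ be the residue of $m_i$ modulo $dq$, so that
  $\rho=(\bar a,i,r)$ is a ray. Set $t=(m_i-r)/a_i$ and
  $\bar c=\bar m-t\bar a$. Then $d$ divides $t$ and $c_i=r$.

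  It remains to check \eqref{eq:cone}. We have $|t-M/q|=r/q<z$ and
  therefore
  \[
    \|\bar c\|\le\Bigl\|\bar m-\frac Mq\bar a\Bigr\|+zq
    \le\frac M{2zq}+zq\,.
  \]
  By \eqref{eq:E}, $M/(2q)\ge E/(2A)\ge5z^2A$. Consequently,
  \[
    z\bigl(\|\bar c\|+2zq+h\bigr)\le\frac M{2q}+4z^2A\le\frac Mq-z<t\,.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L-hard}]
  We show by induction on $j\le k$ that every stable set
  $X\subseteq\bZ^j$ has a quantifier-free definition of height at most
  $E^j$. For $j=0$, take $0<0$ or $0<1$.

  Let $j\ge1$. Each point of $X$ of norm less than $E$ is defined by $2j$
  inequalities of height at most $E$. By Claim~\ref{Cl-cover}, it remains to
  define $X\cap C_\rho$ for each of the finitely many rays
  $\rho=(\bar a,i,r)$. Write $a_i=\epsilon q$ with $q\ge1$ and
  $\epsilon=\pm1$.

  A point $\bar x$ has the form $t\bar a+\bar c$ with $d\mid t$ and $c_i=r$
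  iff $x_i\equiv_{dq}r$. This congruence has height at most $E$. If it holds,
  then $t$ and $\bar c$ are determined by
  \begin{equation}\label{eq:terms}
    qt=\epsilon(x_i-r)\qquad\text{and}\qquad
    qc_l=qx_l-\epsilon a_l(x_i-r)\quad(1\le l\le j)\,.
  \end{equation}
  The coefficients and constants of the right-hand sides have absolute
  value at most $B=zA^2$. Condition \eqref{eq:cone} is the conjunction of
  the $2j$ inequalities
  \[
    qt\ge z\bigl(\pm qc_l+2zq^2+qh\bigr)\,.
  \]
  Substituting \eqref{eq:terms} turns them into atomic formulas in $\bar x$
  of height at most $(z+1)B+3zB+1\le6zB\le E$. So far we have defined
  $C_\rho$.

  By Claim~\ref{Cl-inherit} and the induction hypothesis, the condition
  $\bar c^{\,-}\in X_\rho$ is expressed by a quantifier-free formula of
  height at most $E^{j-1}$. Multiply each of its atomic formulas by $q$,
  including the modulus of a congruence, and substitute \eqref{eq:terms}.
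  The result is a formula in $\bar x$ of height at most
  $kB\cdot E^{j-1}\le E^j$. By \eqref{eq:limit}, its conjunction with the
  definition of $C_\rho$ defines $X\cap C_\rho$. This completes the
  induction, and $E^k=(2z)^{3k^2}$.

  Finally, each step considers $E^{O(k)}$ points and rays. So it multiplies
  the bound on the number of atomic formulas by $E^{O(k)}$. The definition
  of $S$ therefore has size $E^{O(k^2)}=z^{O(k^3)}$.
\end{proof}

Lemmas~\ref{L-easy} and~\ref{L-hard} together give the criterion.

\begin{thm}\label{T-criterion}
  Let $k\ge1$. A set $S\subseteq\bZ^k$ is semilinear if and only if
  $\pi(S)$ is finite. In this case, $S$ is defined by a quantifier-free
  formula of height at most $(2\pi(S))^{3k^2}$ and size
  $\pi(S)^{O(k^3)}$.
\end{thm}

\section{Changing the radix}

The definition of $\sim_S$ contains products of variables. Nevertheless,
we now show that $\FO[\cQ]$ can express it whenever it can define $S$.

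Consider the pairs $(c,a)$ with $0\le c<n$. Under addition with carry and
the appropriate lexicographic order they form a copy of $(\bZ,+,<)$, in
which $(c,a)$ plays the role of $na+c$. This copy is first-order definable
with parameter $n$, although the isomorphism is not. A generalised
quantifier cannot distinguish the copy from the original. Hence a formula
for $S$, evaluated in the copy, tests whether $na+c\in S$ without computing
the product.

We need this construction with several digits. Let $g\ge1$ and let
$\bar r=(r_0,\dots,r_{g-1})$ be a tuple of positive integers. An
\emph{$\bar r$-code} is a tuple $\hat v=(v^0,\dots,v^g)\in\bZ^{g+1}$ with
$0\le v^i<r_i$ for all $i<g$. The map
\[
  \val(\hat v)=v^0+r_0v^1+r_0r_1v^2+\dots+r_0\cdots r_{g-1}v^g
\]
is a bijection from the set of $\bar r$-codes onto $\bZ$.

\begin{lem}\label{L-radix}
  Fix $g\ge1$. From a formula $\varphi(v_1,\dots,v_k)\in\FO[\cQ]$, one can
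  compute in polynomial time a formula
  $\varphi^{[g]}(\bar r,\hat v_1,\dots,\hat v_k)\in\FO[\cQ]$ such that, for
  all positive $\bar r$ and all $\bar r$-codes $\hat v_1,\dots,\hat v_k$,
  \[
    \varphi^{[g]}(\bar r,\hat v_1,\dots,\hat v_k)
    \iff\varphi\bigl(\val(\hat v_1),\dots,\val(\hat v_k)\bigr)\,.
  \]
  The translation multiplies the width of each generalised quantifier by
  $g+1$. If $\varphi$ is simple, then $\varphi^{[g]}$ is equivalent to a
  simple formula.
\end{lem}

\begin{proof}
  First replace each atomic formula by an equivalent first-order formula
  built from $u+v=s$ and $u<v$ with variables $u,v,s$. This takes
  polynomial time, since $0$ and $1$ are definable, multiplication by a
  binary constant is obtained by repeated doubling, and a congruence needs
  one more existential quantifier.

  Now take fresh variables $\bar r$, and a fresh $(g+1)$-tuple $\hat v$ for
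  every variable $v$. Being an $\bar r$-code is a quantifier-free condition.
  Translate $u<v$ into the lexicographic comparison of $\hat u$ and $\hat v$
  that begins with digit $g$. Translate $u+v=s$ into the disjunction, over
  all carries $e_1,\dots,e_g\in\{0,1\}$ and with $e_0=0$, of
  \[
    u^g+v^g+e_g=s^g\ \land\
    \bigwedge_{0\le i<g}u^i+v^i+e_i=s^i+e_{i+1}r_i\,.
  \]
  The carries are constants, so these equations are linear. Boolean
  connectives are kept, and first-order quantifiers are made to range over
  $\bar r$-codes. In a formula \eqref{eq:Q}, replace every bound variable by
  its tuple, translate $\varphi_0,\dots,\varphi_s$, and add to the
  translation of $\varphi_0$ the condition that the $\ell$ tuples replacing
  $\bar y_0$ are $\bar r$-codes.

  Correctness follows by induction. In the case of \eqref{eq:Q}, the
  induction hypothesis says that $\val$, applied in each of the $\ell$
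  components, is an isomorphism between the structures defined by the
  translated and the original arguments. So both belong to $Q$ or neither
  does.

  Each subformula is translated once, which gives the time bound. If
  $\varphi$ is simple, then $\varphi^{[g]}$ applies one generalised
  quantifier to first-order formulas, and these have quantifier-free
  equivalents.
\end{proof}

\begin{prop}\label{P-epsilon}
  Let $\varphi\in\FO[\cQ]$ define the set $S\subseteq\bZ^k$, where $k\ge1$.
  From $\varphi$, one can compute in polynomial time a formula
  $\mu_\varphi(x,y,z)\in\FO[\cQ]$ such that, for all positive integers
  $x,y,z$,
  \[
    \mu_\varphi(x,y,z)\iff xy\sim_S z\,.
  \]
  If $\varphi$ is simple, then $\mu_\varphi$ is equivalent to a formula
  $\forall\bar u\colon\beta$, where $\beta$ is a Boolean combination of
  atomic and simple formulas.
\end{prop}

\begin{proof}
  We use $g=3$. Let $\chi(n,y,x,a,c,\hat v)$ be the quantifier-free formula
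  \[
    \bigl(0\le c<n\land\hat v=(c,0,0,a)\bigr)\lor
    \bigl(-n<c<0\land\hat v=(n+c,\,y-1,\,x-1,\,a-1)\bigr)\,.
  \]
  For positive $x$ and $y$, it says that $|c|<n$ and that $\hat v$ is the
  $(n,y,x)$-code of $xyna+c$. For the second disjunct, this follows from
  \[
    (n+c)+n(y-1)+ny(x-1)+nyx(a-1)=xyna+c\,.
  \]
  Let $\mu_\varphi$ be the formula
  \begin{multline*}
    \forall n,\bar a,\bar c,\hat u_1,\dots,\hat u_k,\hat v_1,\dots,\hat v_k\colon
    \Bigl(\bigwedge_{1\le i\le k}
      \chi(n,y,x,a_i,c_i,\hat u_i)\land\chi(n,1,z,a_i,c_i,\hat v_i)\Bigr)\\
    \to\bigl(\varphi^{[3]}(n,y,x,\hat u_1,\dots,\hat u_k)\leftrightarrow
             \varphi^{[3]}(n,1,z,\hat v_1,\dots,\hat v_k)\bigr)\,.
  \end{multline*}
  By Lemma~\ref{L-radix}, it states \eqref{eq:pump} with $w=xy$ for all
  $\bar a$, $\bar c$, and $n>\|\bar c\|$. The last assertion follows from
  that of the lemma.
\end{proof}

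\section{Decidability implies quantifier elimination}

\subsection{Semilinear sets or multiplication}

The two preceding sections combine as follows.

\begin{thm}\label{T-dichotomy}
  For every family $\cQ$ of generalised quantifiers, exactly one of the
  following holds in $\cZ$.
  \begin{enumerate}
  \item Every formula of $\FO[\cQ]$ is equivalent to a quantifier-free
    formula.
  \item Multiplication is definable in $\FO[\cQ]$.
  \end{enumerate}
  In the second case, truth is undecidable already for closed formulas
  $\exists\bar x\,\forall\bar u\colon\beta$, where $\beta$ is a Boolean
  combination of atomic and simple formulas.
\end{thm}

\begin{proof}
  The two cases exclude each other, since the set of squares is not
  semilinear. Suppose (1) fails. Choose a formula that has no
  quantifier-free equivalent, although all its proper subformulas have one.
  By Presburger's theorem it has the form \eqref{eq:Q}, so it is equivalent
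  to a simple formula~$\varphi$. The set $S\subseteq\bZ^k$ defined by
  $\varphi$ is not semilinear, and in particular $k\ge1$.

  By Theorem~\ref{T-criterion}, $\sim_S$ is equality. Hence $\mu_\varphi$
  defines multiplication on the positive integers. A case distinction on
  signs extends this to $\bZ$.

  By Matiyasevich's theorem~\cite{Mat93}, it is undecidable whether a system
  of equations of the forms $x=1$, $x+y=z$, and $xy=z$ has a solution in
  positive integers. Replace each equation $xy=z$ by the universal formula
  from Proposition~\ref{P-epsilon} and move the universal quantifiers in front
  of the conjunction. Solvability is then expressed by a closed formula of
  the stated form.
\end{proof}

This proof multiplies widths by four. If we give up the bound on the
quantifier prefix, a factor of two suffices. The argument replaces
Theorem~\ref{T-criterion} by the theorem of Michaux and
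Villemaire~\cite{MicV96}: if $R\subseteq\bN^k$ is not semilinear, then some
subset of $\bN$ that is not ultimately periodic is first-order definable in
$(\bN,+,R)$.

\begin{prop}\label{P-pairs}
  If a formula of $\FO[\cQ]$ with widths at most $\ell$ defines a set that is
  not semilinear, then a formula with widths at most $2\ell$ defines
  multiplication.
\end{prop}

\begin{proof}
  The intersection of the given set with some orthant is not semilinear.
  After changing signs, the theorem just quoted gives a formula $\psi$ with
  widths at most $\ell$ that defines a set $U\subseteq\bN$ which is not
  ultimately periodic. For $r\ge1$ and $0\le c<3r$, the formula
  \[
    \tau(r,a,c)=\bigvee_{0\le i<3}
      \bigl(ir\le c<(i+1)r\land\psi^{[1]}(r,\,c-ir,\,a+i)\bigr)
  \]
  says $ra+c\in U$. For $x,z\in\bN$, consider the statement that
  \[
    \tau(n+x,\,n-x,\,z+c)\leftrightarrow\tau(n,n,c)
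  \]
  holds for all sufficiently large $n$ and all $0\le c\le2n$. The intervals
  $[n^2,n^2+2n]$ partition $\bN$. So the statement says that
  $m+z-x^2\in U$ iff $m\in U$, for all sufficiently large $m$. This is true
  exactly if $z=x^2$. Squaring defines multiplication by
  $2xy=(x+y)^2-x^2-y^2$.
\end{proof}

In particular, if a quantifier defines a new set when used with width one,
then it defines multiplication when used with width at most two.

\subsection{Running time bounds coefficients, constants, and moduli}

If $S$ is semilinear, then $\mu_\varphi$ still yields all products below
$\pi(S)$. Since $\mu_\varphi$ is short, a decision procedure limits how
large $\pi(S)$ can be.

\begin{lem}\label{L-diagonal}
  Suppose the $\FO[\cQ]$-theory is decidable in time $T$. There are a
  polynomial $p$ and a constant $C$ such that
  \[
    \pi(S)\le2^{C\cdot T(p(|\varphi|))}
  \]
  whenever a formula $\varphi\in\FO[\cQ]$ with $k\ge1$ free variables
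  defines $S\subseteq\bZ^k$.
\end{lem}

\begin{proof}
  We encode words by natural numbers of linear bit length in the usual way.
  Let $\mathcal D$ be the following machine. Given the code $e$ of a formula
  $\psi$ whose only free variable is $x_0$, it writes down the closed formula
  $\exists x_0\colon(x_0=e\land\psi)$ and runs the decision procedure on it.
  It accepts if this formula holds and rejects otherwise. Its behaviour on
  other inputs is irrelevant. Let $\Acc$, $\Rej$, and $\kappa$ be as in
  Section~\ref{SS-bounded}. They do not depend on~$\varphi$.

  For $x,y\in\bN$, let $x\odot y=0$ if $x=0$ or $y=0$. Otherwise, let
  $x\odot y$ be the least $z\ge1$ with $xy\sim_S z$. By the definition of
  $\pi(S)$,
  \begin{equation}\label{eq:odot}
    x\odot y=xy\qquad\text{whenever }xy<\pi(S)\,.
  \end{equation}
  By Proposition~\ref{P-epsilon}, the graph of $\odot$ is defined by a
  formula of size polynomial in $|\varphi|$. Consider
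  \[
    \exists u\colon\Bigl(\Rej^\odot(x_0,u)\land
      \forall u'\le u\colon\lnot\Acc^\odot(x_0,u')\Bigr)
  \]
  with all quantifiers restricted to $\bN$. It contains a fixed number of
  occurrences of $\odot$. Unnesting terms and inserting the definition of
  $\odot$, we obtain a formula $\psi(x_0)\in\FO[\cQ]$ of size polynomial in
  $|\varphi|$. Let $e$ be its code and
  $\sigma=\exists x_0\colon(x_0=e\land\psi)$.

  There is a polynomial $p$ with $p(n)\ge n$, independent of $\varphi$, such
  that $p(|\varphi|)$ bounds $|\sigma|$, the bit length of $e$, and the time
  that $\mathcal D$ needs to produce $\sigma$. So $\mathcal D$ halts on $e$
  within $t=2T(p(|\varphi|))$ steps. Set $U=2^t$, and note that $e<U$.

  Suppose $\pi(S)\ge(e+U+2)^\kappa$. By \eqref{eq:odot} and
  Lemma~\ref{L-bounded}, the formulas $\Acc^\odot(e,u)$ and
  $\Rej^\odot(e,u)$ have their intended meaning for all $u\le U$.
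  \begin{itemize}
  \item If $\mathcal D$ rejects $e$, then $u=U$ witnesses $\psi(e)$. So
    $\sigma$ holds.
  \item If $\mathcal D$ accepts $e$, then no $u\le U$ witnesses $\psi(e)$,
    since $\Rej^\odot(e,u)$ fails. No $u>U$ does so either, since
    $\Acc^\odot(e,U)$ holds. So $\sigma$ fails.
  \end{itemize}
  Both cases contradict the fact that $\mathcal D$ accepts $e$ iff $\sigma$
  holds. Hence $\pi(S)<(e+U+2)^\kappa\le2^{\kappa(t+2)}$.
\end{proof}

Inserting this bound into Theorem~\ref{T-criterion}, we obtain the
following.

\begin{thm}\label{T-bound}
  Let $\cQ$ be a family of generalised quantifiers such that the
  $\FO[\cQ]$-theory is decidable in time $T$. There is a polynomial $p$ such
  that every formula $\varphi\in\FO[\cQ]$ with $k\ge1$ free variables is
  equivalent to a quantifier-free formula
  \[
    \text{of height }\ 2^{O(k^2\cdot T(p(|\varphi|)))}
    \qquad\text{and size }\ 2^{O(k^3\cdot T(p(|\varphi|)))}\,.
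  \]
  The polynomial and the implied constants depend only on the decision
  procedure.
\end{thm}

\begin{cor}\label{C-equivalence}
  For every family $\cQ$, the $\FO[\cQ]$-theory is decidable if and only if
  $\FO[\cQ]$ has a quantifier elimination procedure. The theory is decidable
  in elementary (primitive recursive) time if and only if there is such a
  procedure that runs in elementary (primitive recursive) time.
\end{cor}

\begin{proof}
  An elimination procedure yields a decision procedure, since
  quantifier-free formulas can be evaluated in polynomial time.

  Conversely, let the theory be decidable in time $T$. Closed formulas can be
  replaced by $0<1$ or $0<0$. Given $\varphi(\bar x)$ with $k\ge1$ free
  variables, enumerate the quantifier-free formulas $\gamma(\bar x)$ by size,
  and decide $\forall\bar x\colon(\varphi\leftrightarrow\gamma)$ for each. By
  Theorem~\ref{T-bound}, the search succeeds by size
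  $s=2^{O(k^3\cdot T(p(|\varphi|)))}$. It calls the decision procedure
  $2^{O(s)}$ times on formulas of size $O(s+|\varphi|)$. The total time has an
  elementary (primitive recursive) bound if $T$ has one.
\end{proof}

The next consequence contrasts with the example of the powers of $2$ and
$3$ from the introduction.

\begin{cor}\label{C-union}
  If the $\FO[\cQ_1]$-theory and the $\FO[\cQ_2]$-theory are decidable, then
  so is the $\FO[\cQ]$-theory, where $\cQ$ is the union of the two families
  and each name is marked with the family it comes from.
\end{cor}

\begin{proof}
  An innermost quantified subformula belongs to $\FO[\cQ_1]$ or to
  $\FO[\cQ_2]$. Replace it by a quantifier-free formula using
  Corollary~\ref{C-equivalence}, and repeat.
\end{proof}

\begin{rem}\label{R-unary}
  Tuples are needed in Corollary~\ref{C-equivalence}: its primitive recursive
  part fails if only width one is allowed. Let $\alpha\colon\bN\to\bN$ be a
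  strictly increasing function that has a primitive recursive graph but no
  primitive recursive upper bound, such as the diagonal of Ackermann's
  function. For $j\ge1$, let $Q_j$ be the quantifier
  $\exists^{\ge\alpha(j)!}$, named by $j$ in unary.

  The formula $Q_j\,y\colon0\le y<x$ defines the interval
  $[\alpha(j)!,\infty)$. A quantifier-free formula in $x$ of height $H$
  defines a set that is periodic above $H$. So this interval requires height
  at least $\alpha(j)!-1$, and no elimination procedure is primitive
  recursive.

  On the other hand, consider a closed formula that uses $Q_1,\dots,Q_s$ with
  width one. Replace $Q_j$ by $\exists^{\ge y_j}$ with fresh variables $y_j$.
  The procedure of \cite{ChiHM21} computes, in primitive recursive time, an
  equivalent quantifier-free formula $\gamma(y_1,\dots,y_s)$, say of
  height~$H$. We have to evaluate it at $y_j=\alpha(j)!$. Call $j$ small if
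  $\alpha(j)\le(s+1)H$. The small indices and their values can be found in
  primitive recursive time. If $j$ is not small, then $\alpha(j)!$ is
  divisible by all moduli of $\gamma$ and exceeds
  $(s+1)H\cdot\alpha(j-1)!$. So $y_j$ can be dropped from all congruences, and
  the sign of its coefficient decides every inequality in which it is the
  variable of largest index. Hence the theory for width one is primitive
  recursive.
\end{rem}

\section{Counting quantifiers and automatic structures}

\subsection{The decidable counting quantifiers}

A \emph{counting quantifier} is a generalised quantifier $Q$ whose $s$
relation symbols are all unary. These relations split a structure into
$m=2^s$ cells, and the sizes of the cells determine the structure up to
isomorphism. So $Q$ is given by a set
$R\subseteq(\bN\cup\{\infty\})^m$. We call $Q$ \emph{periodic} if there are
$c\ge0$ and $p\ge1$ such that membership in $R$ does not change when $p$ is
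added to an entry that is at least $c$.

For these quantifiers, the two cases of Theorem~\ref{T-dichotomy} can be
described explicitly. The proof uses the shifting argument of
B\`es~\cite[Section~3]{Bes13}. The corresponding classification for
automatic structures can be found in Rubin's survey~\cite{Rub08}.

\begin{thm}\label{T-counting}
  Let $Q$ be a counting quantifier. If $Q$ is periodic, then it can be
  expressed by threshold- and modulo-counting quantifiers over tuples, and the
  $\FO[\{Q\}]$-theory is decidable. Otherwise, $\FO[\{Q\}]$ defines
  multiplication.
\end{thm}

\begin{proof}
  Let $Q$ be periodic. Consider the statements ``this cell has at least $c'$
  elements'' for $c'\le c$, and ``this cell is finite and of size $q$ modulo
  $p$'' for $q<p$. A cell is infinite iff it satisfies none of the latter. So
  membership in $R$ is a Boolean combination of these statements. This gives
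  an effective translation into the logic of \cite{HabK23}, whose theory is
  decidable.

  Now let $Q$ not be periodic. Let $\bar e_i$ be the $i$-th unit vector. For
  $a,b\in\bN$, write $a\approx b$ if
  \[
    \bar v+a\bar e_i\in R\iff\bar v+b\bar e_i\in R
  \]
  for all $1\le i\le m$ and all $\bar v\in(\bN\cup\{\infty\})^m$. If
  $a\approx b$ for some $a<b$, then $Q$ is periodic with $c=a$ and $p=b-a$.
  So $\approx$ is equality.

  Represent $\infty$ by $-1$. The following structure is first-order
  definable on triples from $\bar v$ and $x,y\in\bN$. Its $l$-th cell consists
  of the triples $(l,-1,t)$ with $0\le t<v_l$, and the $i$-th cell contains in
  addition the triples $(i,t',t)$ with $0\le t'<x$ and $0\le t<y$. Applying
  $Q$ to it expresses $\bar v+xy\,\bar e_i\in R$. Hence $xy\approx z\cdot1$,
  that is $xy=z$, is definable.
\end{proof}

In this sense, the logic of Habermehl and Kuske is the largest decidable
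extension of Presburger arithmetic by counting quantifiers over tuples.

\subsection{Decidability implies preservation of regularity}

A structure is \emph{word-automatic} if its universe is a regular language of
finite words and its relations are regular, that is, accepted by synchronous
multi-tape automata~\cite{Rub08}. The logic $\FO[\cQ]$ is defined over such a
structure as it is over $\cZ$. The family $\cQ$ \emph{preserves regularity}
if $\FO[\cQ]$ defines only regular relations in every word-automatic
structure. This property takes the place of quantifier elimination in
decidability proofs, and it is necessary as well.

Let $\cW$ be the structure of all finite subsets of $\bN$, with inclusion and
with the natural order on the singletons. It is isomorphic to a
word-automatic structure. By the B\"uchi--Elgot--Trakhtenbrot theorem, a
relation is first-order definable in $\cW$ iff the characteristic words of
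its tuples form a regular language (see \cite[Theorem~1.1]{Bes13}). The
proof below measures lengths by Myhill--Nerode classes, an idea from
\cite{ZetKL17}.

\begin{thm}\label{T-automatic}
  If a family $\cQ$ of generalised quantifiers does not preserve regularity,
  then $\FO[\cQ]$ defines addition and multiplication on the singletons of
  $\cW$. In particular, the $\FO[\cQ]$-theory of $\cW$ is then undecidable.
\end{thm}

\begin{proof}
  Represent a word by the tuple of the sets of positions of its letters. This
  translates formulas over any word-automatic structure into formulas over
  $\cW$. Hence some $\varphi(X_1,\dots,X_k)\in\FO[\cQ]$ defines a relation
  that is not first-order definable in $\cW$. Let $L$ be the language of
  those words over $\{0,1\}^k$ whose $k$ tracks describe sets satisfying
  $\varphi$. Then $L$ is not regular.

  A tuple $(P,X_1,\dots,X_k)$ of finite sets with $X_i\subseteq P$ spells a
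  word of length $|P|$ over $\{0,1\}^k$, read along $P$ in increasing order. We
  say that this word is \emph{placed on $P$}. Let $F$ be the set of numbers
  outside $P$ that lie below some element of $P$. The finite sets disjoint from
  $F$ form a copy of $\cW$, in which $P$ is an initial segment. So the
  relativisation of $\varphi$ to this copy says that the word belongs to $L$.

  Appending a word that is placed further to the right amounts to taking
  unions. Hence we can express that two placed words $u$ and $u'$ are
  Myhill--Nerode equivalent: for every word $v$ placed to the right of both,
  $uv\in L$ iff $u'v\in L$.

  Let $N_n$ be the set of equivalence classes that contain a word of length at
  most $n$. If $N_n=N_{n+1}$, then the finite set $N_n$ is closed under
  appending letters and so contains all classes, which is impossible. Thus
  $N_0\subsetneq N_1\subsetneq\cdots$. It follows that $|P|\le|P'|$ iff every
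  word placed on a subset of $P$ is equivalent to a word placed on a subset of
  $P'$. So equicardinality is definable. In $\cW$, equicardinality defines
  addition and multiplication by first-order
  formulas~\cite[Proposition~3.1]{Bes13}.
\end{proof}

We end with two limitations of our results on $\cZ$. For the logic of
\cite{HabK23}, Theorem~\ref{T-bound} bounds the constants one exponential
less tightly than the direct analysis given there, since it starts from a
deterministic time bound. Moreover, our proofs increase the width of
quantifiers. Remark~\ref{R-unary} shows that this cannot be avoided for the
complexity results. We do not know whether some generalised quantifier, used
with width one only, defines a set that is not semilinear and still has a
decidable theory. By Proposition~\ref{P-pairs}, such a quantifier would define
multiplication as soon as pairs are allowed.

\end{document}
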